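\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Oracle Properties in a Semiparametric Mixed-effects Model for Longitudinal Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Oracle properties of penalized estimating equations are usually assembled from separate arguments for consistency, sparsity and normality. We derive all three from one linearization, for the double-penalized equation that Taavoni and Arashi proposed for generalized additive mixed-effects models. The main tools are Taylor's formula, a maximal inequality over a finite set and Brouwer's theorem. The numbers of linear and nonparametric components may both diverge, and no undersmoothing is needed. Two examples show that the original rates need qualification and that the original variance formula fails when the random effects are unobserved. We prove the theorems with these corrections, under explicit regularity conditions.

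\medskip\noindent
\emph{Keywords:} GEE, Longitudinal data, Oracle property, Random effects, SCAD, Splines.
\end{abstract}

\section{Introduction}

In a longitudinal study each subject contributes several dependent responses, which are often counts or binary outcomes. Generalized linear mixed-effects models describe the dependence through random effects \cite{BC}, and generalized additive mixed-effects models (GAMMs) add smooth covariate effects \cite{LZ}. For selection among the components of marginal additive models, see Xue et al.\ \cite{XQZ} and Wang et al.\ \cite{WXQL}. Taavoni and Arashi \cite{TA}, extending their work \cite{TA0}, proposed a generalized estimating equation (GEE) with two penalties for GAMMs of growing dimension. Their two theorems assert rates of convergence, consistent selection and asymptotic normality.

The closest earlier proofs follow Wang \cite{W}, who treats the estimated correlation matrix separately, splits the Jacobian of the GEE into several terms and bounds each term over a neighborhood. Wang et al.\ \cite{WZQ} add exponential inequalities for the irrelevant coordinates, and Lian et al.\ \cite{LLW} add spline components. Gauss and Nagler \cite{GN} give a much more general theory, which covers group penalties and uses matrix concentration and chaining. Its target is a sparse root of the population equation, which a spline approximant need not be. Its lower bound on the tuning parameter also has a logarithmic factor absent from \cite{TA}.

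In contrast, we regard the contribution of a subject as a smooth function of its linear predictor, whose dimension is fixed, and we adjoin the spline error to the design as one more column. A single expansion then holds for all blocks of the equation, relevant or not, with remainder $o_p(n^{-1/2})$. Existence, rates, selection and normality all follow from it. We use no splitting of the Jacobian, chaining or matrix concentration, and no result from the papers above.

Several ingredients are borrowed. Solving the oracle problem and then checking the other blocks is the method of Fan and Lv \cite{FLv}, among others. Brouwer's theorem is applied to a Newton-type map as in Ravikumar et al.\ \cite{RWRY}. The bias is removed by an orthogonal decomposition going back to Speckman \cite{S}; see also \cite{CZH,LLW}. The correction to the variance is an instance of the missing information principle \cite{L}.

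Our statements differ from those of \cite{TA} in two respects. First, the conditions (A.1)--(A.7) and the proofs of that paper are in a supplement that was not available to us. We therefore state our own conditions, and cannot claim that they coincide with the original ones. Second, some of the printed conclusions fail in simple Gaussian models. We prove corrected conclusions and say when they reduce to the printed ones.

\subsection{Plan of the paper}
Section 2 describes the model and the splines. Section 3 gives the penalized equation, the conditions and the two theorems. Section 4 contains the examples that force the corrections, and Section 5 concludes. All lemmas and proofs are in the supplementary material that follows.

\section{The Mixed-effects Model and Its Approximation}

We observe $n$ independent subjects, each a fixed number $m$ of times. Given the covariates and a random effect $u_i$, the responses $y_{i1},\dots,y_{im}$ are independent, with densities $\exp\{y\zeta_{ij}-b(\zeta_{ij})\}$ relative to a fixed measure, where
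\[
\zeta_i=\eta_i^0+Z_iu_i,\qquad
\eta^0_{ij}=x_{ij}^\top\beta_0+\sum_{k=1}^{r_n}g_k(t_{ijk}),\qquad
x_{ij}\in\mathbb R^{p_n},\quad t_{ijk}\in[0,1].
\]
Equal cluster sizes and unit dispersion are also assumed in the asymptotic part of \cite{TA}, whose estimating function is the one for the canonical link. The law of $u_i$ is held at its true value. It may be a point mass, which covers known random effects.

The nonzero coefficients are the first $q_n$, and we write $\beta_0=(\beta_{01}^\top,0^\top)^\top$. The nonzero functions are $g_1,\dots,g_{s_n}$. All other components are called irrelevant. Each $g_k$ is \emph{centered}, meaning that $\int_0^1g_k=0$. If its argument also enters the linear part, centering includes the identifying constraint $\int_0^1tg_k(t)\,dt=0$.

Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the operator norm. The positive constants $c,C$ do not depend on $n,i,k$ and may change from line to line. For a function of the $k$th covariate, $\|f\|_n^2=(nm)^{-1}\sum_{i,j}f(t_{ijk})^2$.

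Fix an integer $r\ge2$. We use splines of a fixed degree at least $r-1$, with $L_n$ interior knots whose gaps are all of order $1/L_n$. Let $B_k$ be an $L^2[0,1]$-orthonormal basis of the centered splines. Equivalence of norms on each polynomial piece gives $\|f\|_\infty^2\le CL_n\int f^2$ for every spline $f$, and hence $|B_k(t)|^2\le CL_n$.

Any $f$ with bounded $r$th derivative is within $CL_n^{-r}\|f^{(r)}\|_\infty$ of a spline in the uniform norm \cite[Chapter XII]{dB}. If $f$ is centered, centering that spline by $L^2$ projection changes only $C$. We can thus choose nonrandom $\alpha_{0k}$, zero for $k>s_n$, such that
\begin{equation}\label{approx}
\|g_k-B_k^\top\alpha_{0k}\|_\infty\le CL_n^{-r}\|g_k^{(r)}\|_\infty .
\end{equation}
Stacking all observations gives
\[
\eta^0=D\theta_0+e,\qquad \theta_0=(\beta_0^\top,\alpha_{01}^\top,\dots,\alpha_{0r_n}^\top)^\top,
\]
where $D$ is the design matrix and $e$ the approximation error. The relevant columns of $D$ form $D_{(1)}=(X,B)$, with linear part $X$ and spline part $B$.

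\section{Regularization in the Mixed-effects Model}

For $\eta\in\mathbb R^m$ and an $m\times m$ matrix $Q$, put $A=\diag b''(\eta+Z_iu_i)$ and
\[
\psi_i(\eta,Q)=\E_\eta\big[A^{1/2}QA^{-1/2}\{y_i-b'(\eta+Z_iu_i)\}\,\big|\,y_i\big].
\]
The expectation is over the posterior of $u_i$ computed at the predictor $\eta$, as in the algorithm of \cite{TA}. Note that $\psi_i$ is linear in $Q$. Let $\psi$ stack the $\psi_i$.

Split $\theta$ into $p_n+r_n$ blocks $\theta_k$, each a scalar coefficient or the coefficient vector of one spline, and let $D_k$ hold the corresponding columns of $D$. Set $W_k=1$ for a scalar block, $W_k=D_k^\top D_k/(nm)$ for a spline block, and $|\theta_k|_{W_k}=|W_k^{1/2}\theta_k|$. With an estimated working correlation matrix $\widehat R$, the double-penalized GEE has blocks
\[
U_k(\theta)=S_k(\theta)-p'_{\lambda_{nk}}(|\theta_k|_{W_k})\frac{W_k\theta_k}{|\theta_k|_{W_k}},
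\qquad S_k(\theta)=n^{-1}D_k^\top\psi(D\theta,\widehat R^{-1}),
\]
where $0/0=0$. The derivative $p'_\lambda$ of the SCAD penalty \cite{FL} takes values in $[0,\lambda]$, equals $\lambda$ on $(0,\lambda]$, and vanishes on $[a\lambda,\infty)$ for a fixed $a>2$.

The estimator in \cite{TA} is an \emph{approximate solution}, one that satisfies the equations up to $o_p(a_n)$ for some $a_n\to0$. We call $\theta$ an \emph{exact solution} if it satisfies the subgradient equations: $U_k(\theta)=0$ when $\theta_k\ne0$, and $|W_k^{-1/2}S_k(\theta)|\le\lambda_{nk}$ when $\theta_k=0$.

\subsection{Regularity conditions}
Fix a positive definite matrix $\overline R$. With moments taken conditionally on the covariates, define
\[
\psi_i^0=\psi_i(\eta_i^0,\overline R^{-1}),\qquad
\Gamma_i=-\E\frac{\partial\psi_i}{\partial\eta^\top}(\eta_i^0,\overline R^{-1}),\qquad
\Lambda_i=\Var\psi_i^0 .
\]
Let $\Gamma,\Lambda$ be the associated block-diagonal matrices and $H=n^{-1}D_{(1)}^\top\Gamma D_{(1)}$.

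\begin{itemize}
\item[(C.1)] $L_n\asymp n^{1/(2r+1)}$, and $\sum_{k\le s_n}\|g_k^{(r)}\|_\infty\le\kappa_n$ for some $\kappa_n\ge1$.
\item[(C.2)] The number $d_n=q_n+(s_n+\kappa_n^2)L_n$ satisfies $d_n^3=o(n)$, and $\log(p_n+r_n)=O(L_n)$.
\item[(C.3)] The entries of $x_{ij}$ are uniformly bounded. With probability tending to one, $cI\le W_k\le CI$ for all $k$, $\|D_{(1)}\|^2\le Cn$, and $\delta^\top H\delta\ge c|\delta|^2$ for all $\delta$.
\item[(C.4)] For some $c_0>0$, the derivatives $b'',b''',b''''$ are almost surely bounded by $C$ on the intervals $[\zeta_{ij}-c_0,\zeta_{ij}+c_0]$. Let $V_i$ be the supremum of $1+1/b''$ over the intervals of subject $i$. Given the covariates, $\Var y_{ij}$ and each moment of $V_i$ are uniformly bounded.
\item[(C.5)] $\|\widehat R^{-1}-\overline R^{-1}\|=o_p(d_n^{-1/2})$. With probability tending to one, $c\lambda_n\le\lambda_{nk}\le C\lambda_n$ for all $k$.
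\item[(C.6)] $\min_{k\le q_n}|\beta_{0,k}|/\lambda_n\to\infty$, and $\min_{k\le s_n}\|g_k\|_n/\lambda_n\to\infty$ in probability.
\item[(C.7)] $X=\Phi+\Delta$, where each column of $\Phi$ lists the values of a nonrandom sum $\sum_{k\le s_n}f_k(t_{ijk})$ of centered functions with $\sum_k\|f_k^{(r)}\|_\infty\le C\kappa_n$. Over the law of the covariates, the entries of $\Delta$ have bounded second moments, and $\E(\Delta_i^\top\Gamma_i f_{[i]})=0$ for every sum $f$ of bounded centered functions of these $s_n$ covariates. Here $f_{[i]}$ lists the $m$ values of $f$ for subject $i$.
\end{itemize}

Condition (C.2) permits $p_n,r_n\gg n$, and its first part is automatic when $q_n,s_n,\kappa_n$ are bounded. For comparison, the normality theorem of \cite{TA0} assumes $p_n^3=o(n)$. Under working independence, or with known random effects, the bound on $H$ follows from the usual condition $D_{(1)}^\top D_{(1)}\ge cnI$; see Remark~\ref{info}. Condition (C.4) covers Gaussian responses and, for bounded $\eta^0$, binary responses, both with Gaussian random effects and bounded $Z_i$. It also covers Poisson responses with bounded $\zeta_{ij}$. Condition (C.7) is the customary requirement that the additive projections of the linear covariates be smooth.

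\subsection{Oracle properties}
Write $\omega_n=\kappa_nn^{-r/(2r+1)}$, which tends to zero by (C.2), and $\widehat g_k=B_k^\top\widehat\alpha_k$.

\begin{thm}\label{t1}
Suppose that (C.1)--(C.5) hold and $\lambda_n\to0$. There is an approximate solution $\widehat\theta$, with $\max_k|U_k(\widehat\theta)|=O_p(\lambda_n+\omega_n)$, such that
\begin{align*}
(i)\quad&|\widehat\theta-\theta_0|=O_p\big(\sqrt{d_n/n}\big),\\
(ii)\quad&\max_{k\le r_n}\|\widehat g_k-g_k\|_n^2=O_p\big(\kappa_n^2\,n^{-2r/(2r+1)}\big).
\end{align*}
\end{thm}

\begin{thm}\label{t2}
Suppose in addition that (C.6) holds and $\lambda_n/\omega_n\to\infty$. With probability tending to one, the same $\widehat\theta$ is an exact solution, its relevant blocks are nonzero, and
\[
(i)\quad \widehat g_k=0\ \text{ for all }k>s_n,\qquad\qquad
(ii)\quad \widehat\beta=(\widehat\beta_1^\top,0^\top)^\top\ \text{ with }\widehat\beta_1\in\mathbb R^{q_n}.
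\]
If (C.7) also holds, then $|\widehat\beta-\beta_0|=O_p(\sqrt{q_n/n})$ and, for any nonrandom unit vectors $\xi_n\in\mathbb R^{q_n}$,
\[
(iii)\quad \xi_n^\top M^{*-1/2}H^*(\widehat\beta_1-\beta_{01})\xrightarrow{\mathcal D}N(0,1),
\]
where
\[
H^*=X^{*\top}\Gamma X^*,\qquad M^*=X^{*\top}\Lambda X^*,\qquad
X^*=X-B(B^\top\Gamma^\top B)^{-1}B^\top\Gamma^\top X.
\]
\end{thm}

These conclusions compare with Theorems 1 and 2 of \cite{TA} as follows.
\begin{itemize}
\item[(a)] If $\kappa_n$ is bounded, Theorem \ref{t1}(ii) is the printed rate, even when $s_n\to\infty$. The tuning condition is then the printed one, $\lambda_nn^{r/(2r+1)}\to\infty$. Example 2 shows that $\kappa_n$ cannot simply be dropped from the rate.
\item[(b)] Theorem \ref{t1}(i) gives the printed rate $\sqrt{p_n/n}$ whenever $d_n=O(p_n)$. For bounded $\kappa_n$, it always does so if $p_n$ is read as the dimension of $\theta$. By Theorem~\ref{t2}, that rate holds for $\widehat\beta$ without such a restriction. Example 1 shows that it can fail for $\widehat\theta$.
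\item[(c)] With known random effects, $\Gamma_i=A_i^{1/2}\overline R^{-1}A_i^{1/2}$ and $\Lambda_i=A_i^{1/2}\overline R^{-1}R_0\overline R^{-1}A_i^{1/2}$. Here $A_i=\diag b''(\zeta_i)$, and $R_0$ is the correlation matrix of $y_i$ given $u_i$; Remark~\ref{info} allows $R_0\ne I$. Theorem \ref{t2}(iii) is then the printed formula, applied to the relevant columns. Example 1 shows that this formula fails for unobserved random effects.
\end{itemize}

\section{Examples}
In both examples we take $\widehat R=I$, equally spaced knots and $\lambda_{nk}=n^{-1/4}$. The Gram matrix $n^{-1}D^\top D$ is within $O_p(d_n/\sqrt n)$ of its mean, by Chebyshev's inequality in the Frobenius norm. All blocks are relevant, so every consistent exact solution eventually escapes the penalty and equals the generalized least squares estimator.

\subsection{Example 1: A random intercept}
Let $p_n=r_n=1$ and
\[
y_{ij}=x_i+(t_{ij}-\tfrac12)+u_i+\varepsilon_{ij}.
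\]
The $x_i$ are random signs, the $t_{ij}$ are uniform, $u_i\sim N(0,\sigma^2)$ and $\varepsilon_{ij}\sim N(0,1)$, all independent. Then $\psi_i(\eta,I)=\Gamma_i(y_i-\eta)$ and $\Gamma_i=\Lambda_i=(I+\sigma^2\mathbf1\mathbf1^\top)^{-1}$. All our conditions hold, with $e=0$ and $\Phi=0$.

Both $X^\top B$ and $X^\top\Gamma B$ are sums of independent centered vectors and have norm $O_p(\sqrt{nL_n})$. Hence $H^*=M^*=nm/(1+m\sigma^2)+O_p(L_n)$. The matrices printed in \cite{TA} are built from $A_i=\overline R=R_0=I$ and both equal $nm+O_p(L_n)$. The printed statistic therefore converges to
\[
N(0,\,1+m\sigma^2).
\]
For $m=5$ and $\sigma^2=0.5$, its limiting variance is $3.5$ instead of $1$.

Moreover, given the covariates, $\widehat\alpha-\alpha_0$ is centered Gaussian with covariance at least $(B^\top B)^{-1}$. The trace of $B^\top B$ is $O(nL_n)$, so half of its eigenvalues are $O(n)$. Thus $|\widehat\theta-\theta_0|^2\ge cL_n/n$ with probability tending to one, although $p_n=1$. The same argument applies to the truncated power basis used in \cite{TA}.

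\subsection{Example 2: Many relevant functions}
Take $m=1$, standard normal errors, no linear part or random effect, and $r_n=s_n=\lfloor\log n\rfloor$. Let $h_0$ be a derivative, of odd order exceeding the spline degree, of a smooth bump in $(0,1)$ symmetric about $1/2$. Let $h$ consist of one copy of $h_0$ compressed into each knot interval. Then $h$ is orthogonal to all splines, and $h(t)$ has a symmetric law for uniform $t$. Put
\[
g_1(t)=t-\tfrac12,\qquad g_k(t)=t-\tfrac12+L_n^{-r}h(t)\quad(2\le k\le s_n).
\]
The $r$th derivatives are uniformly bounded, $\kappa_n\asymp s_n$, and $t-\frac12$ serves as every approximant in \eqref{approx}.

Let $t_2,\dots,t_{s_n}$ be independent and uniform, and put $Y=\sum_{k\ge2}h(t_k)$. Given these, let $t_1$ have density $1+(t-\frac12)\operatorname{sign}Y$. Then $t_1$ is uniform, and a function of $t_1$ has correlation at most $12^{-1/2}$ with any function of the other covariates. So (C.3) holds.

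Here $e_i=L_n^{-r}Y_i$. The mean of $n^{-1}D^\top e$ vanishes outside the first block, where its norm is $12^{-1/2}L_n^{-r}\E|Y|\asymp\sqrt{s_n}L_n^{-r}$. The deviation from this mean is $O_p(d_n/n)$. In the first block of the least squares error, the noise contributes $O_p(L_n^{-r})$, and the first diagonal block of $H^{-1}$ is at least $cI$. Consequently
\[
\|\widehat g_1-g_1\|_n^2\ge c\,s_n\,n^{-2r/(2r+1)}
\]
with probability tending to one. Separate bounds on the derivatives therefore do not yield the printed rate.

\section{Concluding Remarks}
The oracle properties of the double-penalized GEE follow from one expansion, because every linear combination of the equations that the proof needs is governed by the same two bounds on the design. The response distribution enters only through Lemma \ref{smooth}, and the penalty only through the three properties listed in Section 3. We have treated posterior expectations as exact and the law of the random effects as given. Monte Carlo error and estimation of that law can add terms to the limiting variance, and are not covered.

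\section*{Supplementary Material: Lemmas and Proofs}

We drop the subscript from $d_n,L_n,q_n$ and put $\rho=\sqrt{d/n}$. By \eqref{approx}, (C.1) and (C.2),
\begin{equation}\label{rates}
\max_{i,j}|e_{ij}|+\sqrt{L/n}\le C\omega_n,\qquad \omega_n\le C\rho,\qquad \sqrt d\,\rho^2=o(n^{-1/2}).
\end{equation}
Unless stated otherwise, we condition on the covariates and work on the event in (C.3). All bounds are uniform on that event, so the resulting orders in probability hold unconditionally.

Let $G$ be a matrix determined by the covariates, with $m$ rows $G_i$ for subject $i$. Call it \emph{regular} if
\[
\|G\|\le C\sqrt n,\qquad \max_i\|G_i\|\le C\sqrt d .
\]
Within a family the constant is understood to be common. Regularity is preserved by adding two matrices and by right multiplication by a matrix of bounded norm. All the $D_k$ are regular, and so are $D_{(1)}$ and
\[
F=(D_{(1)},\,e/\rho).
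\]

\subsection*{S.1\quad Lemmas}

\begin{lem}\label{smooth}
Fix $Q$. Then $\E\psi_i(\eta_i^0,Q)=0$. There are $c_1>0$ and independent $K_i=K_i(y_i)\ge1$, with $\E K_i^4\le C$, that bound $\psi_i(\cdot,Q)$ and its first two derivatives on $|\eta-\eta_i^0|\le c_1$. Moreover $\|\Gamma_i\|\le C$ and $cI\le\Lambda_i\le CI$.
\end{lem}

\begin{proof}
Omit $i$ and let $\varepsilon=y-b'(\zeta)$. Let $w(v)$ be the integrand defining $\psi(\eta^0+v,Q)$. By Bayes' formula, with expectations under the true law,
\begin{equation}\label{bayes}
\psi(\eta^0+v,Q)=\frac{\E\{w(v)\exp\ell(v)\mid y\}}{\E\{\exp\ell(v)\mid y\}},\qquad
\ell(v)=v^\top y-\sum_j\{b(\zeta_j+v_j)-b(\zeta_j)\}.
\end{equation}
At $v=0$ the mean is $\E w(0)=0$, since $\E(\varepsilon\mid u)=0$.

Let $|v|\le c_1=c_0/48$ and $T=\E\{V^3\exp(2c_1|\varepsilon|)\mid y\}\ge1$. By (C.4), $|\ell|\le c_1|\varepsilon|+C$, and the first two derivatives of $\ell$ are at most $C(1+|\varepsilon|)$. Likewise $w$ and its first two derivatives are at most $CV^3(1+|\varepsilon|)$. So the numerator and denominator in \eqref{bayes}, and their first two derivatives, are at most $CT$. By Jensen's inequality the denominator is at least $1/(CT)$. The quotient rule shows that $K=CT^6$ is a valid bound.

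For $|z|\le c_0$ we have $\log\E\{\exp(z\varepsilon_j)\mid u\}=b(\zeta_j+z)-b(\zeta_j)-zb'(\zeta_j)\le C$. Hence
\[
\E K^4\le C\E\{V^{72}\exp(c_0|\varepsilon|)\}\le C\E V^{72}\le C.
\]
This also bounds $\Gamma_i$ and $\Lambda_i$ from above.

Finally take $Q=\overline R^{-1}$, and let $\Omega=A^{1/2}QA^{1/2}$ at $v=0$. Then $\Cov(\psi^0,y)=\E\{w(0)\varepsilon^\top\}=\E\Omega\ge c\E(V^{-1})I\ge cI$. Since $\Var y\le CI$, the Cauchy--Schwarz inequality gives $\Lambda_i\ge cI$.
\end{proof}

The next lemma uses two textbook facts. The first is Nemirovski's inequality \cite[Lemma 14.24]{BG}, which comes from symmetrization and Hoeffding's bound for random signs. For independent random vectors $(Y_{i\nu})_{\nu\le N}$, $i=1,\dots,n$, it states that
\begin{equation}\label{nem}
\E\max_\nu\Big|\sum_i(Y_{i\nu}-\E Y_{i\nu})\Big|\le\Big\{8\log(2N)\,\E\max_\nu\sum_iY_{i\nu}^2\Big\}^{1/2}.
\end{equation}
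The second is that the unit sphere of $\mathbb R^l$ has a $1/4$-net of at most $9^l$ points. The norm of a linear, bilinear or quadratic form is at most twice its largest absolute value on such nets \cite[Sections 4.2 and 4.4]{V}.

\begin{lem}\label{max}
Fix $Q$, and let $J$ be block diagonal with blocks $J_i=\partial\psi_i(\eta_i^0,Q)/\partial\eta^\top$. Let $1\le\tau\le d$, and let $G,G'$ range over at most $\exp(C\tau)$ regular matrices, each with at most $C\tau$ columns. Then
\begin{align*}
(a)\quad&\max_G\Big\|n^{-1}\sum_iK_i^2G_i^\top G_i\Big\|=O_p(1),\\
(b)\quad&\max_G|n^{-1}G^\top\psi(\eta^0,Q)|=O_p\big(\sqrt{\tau/n}\big),\\
(c)\quad&\max_{G,G'}\|n^{-1}G^\top(J-\E J)G'\|=O_p\big(\sqrt{d\tau/n}\big).
\end{align*}
\end{lem}

\begin{proof}
Let $\xi,\xi'$ run over the nets. There are at most $\exp(C\tau)$ choices of $(G,\xi,G',\xi')$. Apply \eqref{nem} to $Y_i=K_i^2|G_i\xi|^2\le CdK_i^2$. As $\tau d^2\le d^3=o(n)$,
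\[
\E\max_{G,\xi}\sum_iK_i^2|G_i\xi|^2\le Cn+C\sqrt{\tau d^2n}\le Cn,
\]
which proves (a). Now apply \eqref{nem} to $Y_i=(G_i\xi)^\top\psi_i(\eta_i^0,Q)$ and to $Y_i=d^{-1/2}(G_i\xi)^\top J_iG_i'\xi'$. In both cases $|Y_i|\le CK_i|G_i\xi|$, so the right side of \eqref{nem} is at most $C\sqrt{\tau n}$. This proves (b) and (c).
\end{proof}

\begin{lem}[Linearization]\label{lin}
Fix $M$ and put $v=D_{(1)}\delta-e$. Uniformly over $|\delta|\le M\rho$ and $G\in\{D_{(1)},D_1,\dots,D_{p_n+r_n}\}$, in the Euclidean norm,
\[
n^{-1}G^\top\psi(\eta^0+v,\widehat R^{-1})=n^{-1}G^\top(\psi^0-\Gamma v)+o_p(n^{-1/2}).
\]
\end{lem}

\begin{proof}
We have $v=F\gamma$ with $|\gamma|\le(M+1)\rho$, so $\max_i|v_i|=O(\sqrt d\rho)\to0$. Fix $Q$. By Taylor's formula and Lemma \ref{max}(a),(c) with $\tau=d$,
\begin{align*}
&\big|n^{-1}G^\top\{\psi(\eta^0+v,Q)-\psi(\eta^0,Q)-(\E J)v\}\big|\\
&\qquad\le\|n^{-1}G^\top(J-\E J)F\|\,|\gamma|+C\sqrt d\,\Big\|n^{-1}\sum_iK_i^2F_i^\top F_i\Big\|\,|\gamma|^2
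=O_p(\sqrt d\rho^2).
\end{align*}
By \eqref{rates}, this is the assertion with $\overline R$ in place of $\widehat R$. Together with Lemma \ref{max}(b), it also gives $n^{-1}G^\top\psi(\eta^0+v,Q)=O_p(\rho)$ uniformly, for each of the $m^2$ matrix units $Q$. Since $\psi$ is linear in $Q$, replacing $\overline R$ by $\widehat R$ costs $o_p(d^{-1/2})O_p(\rho)=o_p(n^{-1/2})$.
\end{proof}

\subsection*{S.2\quad Proof of Theorem \ref{t1}}
By (C.3), $\|H^{-1}\|\le C$. Define
\[
\delta^\circ=H^{-1}n^{-1}D_{(1)}^\top(\psi^0+\Gamma e),\qquad
\mathcal T(\delta)=\delta+H^{-1}n^{-1}D_{(1)}^\top\psi(\eta^0+D_{(1)}\delta-e,\widehat R^{-1}).
\]
Lemma \ref{max}(b) and \eqref{rates} give $|\delta^\circ|=O_p(\rho)$. Lemma \ref{lin} holds for every fixed $M$, and hence for some $M_n\to\infty$ with $M_n\sqrt d\rho\to0$. It says that $\mathcal T(\delta)=\delta^\circ+o_p(n^{-1/2})$ uniformly on the ball $|\delta|\le M_n\rho$. With probability tending to one, the continuous map $\mathcal T$ therefore sends this ball into itself, and Brouwer's theorem gives a fixed point. Let $\widehat\delta$ be the lexicographically smallest one, or $0$ if there is none. Then
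\begin{equation}\label{exp}
\widehat\delta=\delta^\circ+o_p(n^{-1/2}).
\end{equation}
Obtain $\widehat\theta$ by adding $\widehat\delta$ to the relevant part of $\theta_0$. Then (i) holds, and at a fixed point $S_k(\widehat\theta)=0$ for every relevant $k$.

Now consider $\widehat\delta_k$ for relevant $k$, and $S_k(\widehat\theta)$ for irrelevant $k$. By \eqref{exp} and Lemma \ref{lin}, each equals $n^{-1}G^{(k)\top}(\psi^0+\Gamma e)+o_p(n^{-1/2})$, uniformly in $k$, where
\[
G^{(k)}=\begin{cases}
\text{the $k$th block of columns of }D_{(1)}H^{-\top},&k\text{ relevant},\\
D_k-D_{(1)}H^{-\top}\big(n^{-1}D_{(1)}^\top\Gamma^\top D_k\big),&k\text{ irrelevant}.
\end{cases}
\]
These matrices are regular and have at most $CL$ columns. Lemma \ref{max}(b) with $\tau=L$, and \eqref{rates}, give
\begin{equation}\label{blocks}
\max_{k\text{ relevant}}|\widehat\delta_k|+\max_{k\text{ irrelevant}}|S_k(\widehat\theta)|=O_p(\omega_n).
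\end{equation}
With \eqref{approx} and $W_k\le CI$, this proves (ii). Each penalty term has norm at most $C\lambda_n$, so $\max_k|U_k(\widehat\theta)|=O_p(\lambda_n+\omega_n)$. \qed

\subsection*{S.3\quad Proof of Theorem \ref{t2}}
\emph{Selection.} The left side of \eqref{blocks} is now $o_p(\lambda_n)$. By (C.6) and \eqref{approx}, with probability tending to one all relevant blocks have $|\widehat\theta_k|_{W_k}>a\lambda_{nk}$, so that $U_k(\widehat\theta)=S_k(\widehat\theta)=0$. Likewise all irrelevant blocks have $\widehat\theta_k=0$ and $|W_k^{-1/2}S_k(\widehat\theta)|<\lambda_{nk}$. Thus $\widehat\theta$ is an exact solution satisfying (i) and (ii).

\medskip\noindent
\emph{Elimination of the splines.} By (C.3), the submatrix $n^{-1}B^\top\Gamma B$ of $H$ has a bounded inverse. So $X^*=D_{(1)}P$, where $\|P\|\le C$ and the upper block of $P$ is the identity. Hence $X^*$ is regular, and $\xi^\top H^*\xi=n(P\xi)^\top HP\xi\ge cn|\xi|^2$. By Lemma \ref{smooth} it follows that $|X^*\xi|^2\ge cn|\xi|^2$ and $M^*\ge cnI$. Since $X^{*\top}\Gamma B=0$, multiplying \eqref{exp} by $nP^\top H$ gives
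\begin{equation}\label{beta}
H^*(\widehat\beta_1-\beta_{01})=X^{*\top}\psi^0+X^{*\top}\Gamma e+o_p(\sqrt n).
\end{equation}

\medskip\noindent
\emph{Bias.} Approximate the columns of $\Phi$ as in \eqref{approx}. This gives a matrix $\widetilde\Phi$ with columns in the range of $B$, such that the entries of $\Phi-\widetilde\Phi$ are $O(\rho)$. Let $\gamma=(B^\top\Gamma B)^{-1}B^\top\Gamma e$, so that $|\gamma|\le C\rho$ and $B^\top\Gamma(e-B\gamma)=0$. Then
\[
X^{*\top}\Gamma e=X^{*\top}\Gamma(e-B\gamma)=(\Phi-\widetilde\Phi)^\top\Gamma(e-B\gamma)+\Delta^\top\Gamma(e-B\gamma).
\]
The first term has norm at most $C\sqrt{nq}\rho\cdot\sqrt n\rho=Cd\sqrt q$. The second has norm at most $C\rho\,\|\Delta^\top\Gamma(B,e/\rho)\|$. Over the law of the covariates, (C.7) makes this last matrix a sum of $n$ independent centered matrices, each with mean squared Frobenius norm at most $Cqd$. The second term is therefore $O_p(\rho\sqrt{nqd})=O_p(d\sqrt q)$. As $qd^2\le d^3=o(n)$, we get $X^{*\top}\Gamma e=o_p(\sqrt n)$.

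\medskip\noindent
\emph{Normality.} The vector $X^{*\top}\psi^0$ is centered with covariance $M^*\le CnI$. So \eqref{beta} gives $|\widehat\beta-\beta_0|=O_p(\sqrt{q/n})$. It also shows that the statistic in (iii) is $\sum_i\chi_i^\top\psi_i^0+o_p(1)$, where $\chi_i=X_i^*M^{*-1/2}\xi_n$. The summands are independent and centered, their variances add up to one, and
\[
\sum_i\E(\chi_i^\top\psi_i^0)^4\le C\max_i|\chi_i|^2\sum_i|\chi_i|^2\le Cd/n\to0.
\]
Lyapunov's theorem gives the normal limit conditionally on the covariates, and dominated convergence removes the conditioning. \qed

\subsection*{S.4\quad Complements}

\begin{rem}\label{info}
Take $Q=\overline R^{-1}$, differentiate \eqref{bayes} at $v=0$ and take expectations. Since $\E\,\partial w(0)/\partial v^\top=-\E\Omega$ and $\E\{w(0)\varepsilon^\top\}=\E\Omega$,
\[
\Gamma_i=\E\Omega_i-\E\Cov\{w_i(0),\varepsilon_i\mid y_i\}=\E\{\psi_i^0\,\E(\varepsilon_i\mid y_i)^\top\}.
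\]
The subtracted term is the missing information that the formula in \cite{TA} omits. For $\overline R=I$ we obtain $\Gamma_i=\Lambda_i\ge cI$. For known $u_i$ we obtain $\Gamma_i=\Omega_i\ge cI$. In that case $\psi_i=w_i$, and Lemma \ref{smooth} holds directly with $K_i=C(1+|\varepsilon_i|)$. Conditional independence is then unnecessary, and any correlation matrix $R_0\ge cI$ is allowed.
\end{rem}

\begin{rem}
Sparsity is not peculiar to the solution constructed above. Under the assumptions of Theorem \ref{t2}(i)--(ii), let $\widetilde\theta$ be any exact solution whose irrelevant blocks are uniformly $o_p(\lambda_n)$. Suppose that $v=D\widetilde\theta-\eta^0$ satisfies $\max_i|v_i|=o_p(1)$ and $|v|=o_p(\sqrt n\lambda_n)$. Lemma \ref{smooth}, Lemma \ref{max}(a),(b) and the Cauchy--Schwarz inequality give
\[
\max_k|S_k(\widetilde\theta)|=O_p\big(\sqrt{L/n}+|v|/\sqrt n\big)=o_p(\lambda_n).
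\]
A nonzero irrelevant block would have a penalty term of norm at least $c\lambda_n$. So all irrelevant blocks vanish with probability tending to one.
\end{rem}

\begin{thebibliography}{99}
\bibitem{BC} N. E. Breslow and D. G. Clayton, Approximate inference in generalized linear mixed models, \emph{J. Amer. Statist. Assoc.} 88 (1993), 9--25.
\bibitem{BG} P. B\"uhlmann and S. van de Geer, \emph{Statistics for High-Dimensional Data}, Springer, 2011.
\bibitem{CZH} G. Cheng, L. Zhou and J. Z. Huang, Efficient semiparametric estimation in generalized partially linear additive models for longitudinal/clustered data, \emph{Bernoulli} 20 (2014), 141--163.
\bibitem{dB} C. de Boor, \emph{A Practical Guide to Splines}, revised edition, Springer, 2001.
\bibitem{FL} J. Fan and R. Li, Variable selection via nonconcave penalized likelihood and its oracle properties, \emph{J. Amer. Statist. Assoc.} 96 (2001), 1348--1360.
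\bibitem{FLv} J. Fan and J. Lv, Nonconcave penalized likelihood with NP-dimensionality, \emph{IEEE Trans. Inform. Theory} 57 (2011), 5467--5484.
\bibitem{GN} J. Gauss and T. Nagler, Asymptotics for estimating a diverging number of parameters -- with and without sparsity, arXiv:2411.17395, version of August 2026.
\bibitem{LLW} H. Lian, H. Liang and L. Wang, Generalized additive partial linear models for clustered data with diverging number of covariates using GEE, \emph{Statist. Sinica} 24 (2014), 173--196.
\bibitem{LZ} X. Lin and D. Zhang, Inference in generalized additive mixed models by using smoothing splines, \emph{J. R. Stat. Soc. B} 61 (1999), 381--400.
\bibitem{L} T. A. Louis, Finding the observed information matrix when using the EM algorithm, \emph{J. R. Stat. Soc. B} 44 (1982), 226--233.
\bibitem{RWRY} P. Ravikumar, M. J. Wainwright, G. Raskutti and B. Yu, High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence, \emph{Electron. J. Stat.} 5 (2011), 935--980.
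\bibitem{S} P. Speckman, Kernel smoothing in partial linear models, \emph{J. R. Stat. Soc. B} 50 (1988), 413--436.
\bibitem{TA0} M. Taavoni and M. Arashi, High-dimensional generalized semiparametric model for longitudinal data, arXiv:1909.08498.
\bibitem{TA} M. Taavoni and M. Arashi, Semiparametric mixed-effects model for longitudinal data with non-normal errors, arXiv:2203.06225.
\bibitem{V} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.
\bibitem{W} L. Wang, GEE analysis of clustered binary data with diverging number of covariates, \emph{Ann. Statist.} 39 (2011), 389--417.
\bibitem{WXQL} L. Wang, L. Xue, A. Qu and H. Liang, Estimation and model selection in generalized additive partial linear models for correlated data with diverging number of covariates, \emph{Ann. Statist.} 42 (2014), 592--624.
\bibitem{WZQ} L. Wang, J. Zhou and A. Qu, Penalized generalized estimating equations for high-dimensional longitudinal data analysis, \emph{Biometrics} 68 (2012), 353--360.
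\bibitem{XQZ} L. Xue, A. Qu and J. Zhou, Consistent model selection for marginal generalized additive model for correlated data, \emph{J. Amer. Statist. Assoc.} 105 (2010), 1518--1530.
\end{thebibliography}

\end{document}
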